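# Gradient Langevin dynamics in RKHS without the curse of effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Langevin dynamics (GLD) in a reproducing kernel Hilbert space (RKHS) converges at a rate that does not involve the ambient dimension. For non-convex objectives, however, the known running times are exponential in the effective dimension $d$ of the kernel. We remove this dependence for spatially local kernels, which include Sobolev, Matérn and Gaussian kernels at any length scale on a $D$-dimensional torus. For every smooth Lipschitz loss, convex or not, GLD followed by one noiseless step finds an $\epsilon$-global minimizer of the regularized risk in $\exp(\tilde O(\epsilon^{-D}))$ iterations, whatever the value of $d$. Stochastic GLD (SGLD) with batch size one needs only $O(d)$ times as many. The result extends to two-layer networks. For control problems it yields Pontryagin's condition. We also show that the exponent $D$ is optimal for the Langevin diffusion, and that a non-local kernel with the same eigenvalues can require time $e^{\Omega(d)}$.

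## Introduction

Gaussian noise turns gradient descent into a global method. At inverse temperature $\beta$, the Langevin diffusion converges to a Gibbs law that concentrates near the global minimizers as $\beta$ grows (Chiang et al., 1987). Raginsky et al. (2017) and Xu et al. (2018) made this quantitative for GLD and SGLD (Welling and Teh, 2011). In dimension $d$, accuracy $\epsilon$ calls for $\beta\gtrsim d/\epsilon$, and the mixing time can be exponential in $\beta$. Recent refinements keep this exponential factor (Naldi et al., 2026).

Muzellec, Sato, Massias and Suzuki (2020) sought to remove the dimension by working in an RKHS. For kernel eigenvalues $\mu_k\sim k^{-2}$ and regularization parameter $\lambda$, their error bound contains the term $\beta^{-1}\lambda^{-1/2}$, and their spectral gap in the non-convex case is $\exp(-O(\beta))$. But $\lambda^{-1/2}$ is the order of the *effective dimension* $\sum_k\mu_k/(\mu_k+\lambda)$. The running time is therefore still exponential in the number of degrees of freedom being fitted.

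We ask whether this cost is real for the learning problems that motivate the method. The spectrum turns out not to decide the question. When the kernel is local, a function can be improved in many small regions at once, and the dynamics optimizes without having to mix. Our contributions are as follows.

- We prove global convergence of GLD in a number of iterations independent of the effective dimension, for local kernels and arbitrary smooth Lipschitz losses. To our knowledge this is the first such guarantee. It covers two-layer networks, every decay $k^{-p}$ with $p>1$, Galerkin truncation and stochastic gradients, uniformly in time.
- For control problems and deep residual networks, we show that the same number of iterations enforces Pontryagin's condition, which involves a global minimization of the Hamiltonian.
- We prove two lower bounds for the diffusion. The dependence on $\epsilon$ is sharp up to logarithms in the exponent. Moreover, no assumption on the eigenvalues alone gives the result for Sobolev-type spectra.

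## 1 Notation and Framework

### 1.1 Notation and background on RKHS

Let $\rho$ be a probability measure on $\mathcal Z$, and let $\mathcal H=L^2(\rho;\mathbb R^q)$ with norm $\|\cdot\|$. The norm of $L^1(\rho)$ is $\|\cdot\|_1\le\|\cdot\|$. Let $K$ be a kernel whose integral operator $T_K$ is trace class, with nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $f_k$. For $\lambda>0$ put
$$\Sigma=T_K/\lambda,\qquad c_k=\mu_k/\lambda,\qquad Af_k=f_k/c_k,\qquad \Omega(x)=\frac\lambda2\|x\|_{\mathcal H_K}^2=\frac12\sum_k\frac{\langle x,f_k\rangle^2}{c_k}.$$
The RKHS $\mathcal H_K$ consists of the $x$ in the closed span of the $f_k$ with $\Omega(x)<\infty$. For $N\le\infty$, $P_N$ is the projection on the first $N$ eigenfunctions. If $T_K$ has finite rank, sums stop at the rank and $c_k=0$ beyond it.

We write $\mathrm{KL}(\mu\|\pi)$ for relative entropy and $I(\mu\|\pi)=\int|\nabla\log\frac{d\mu}{d\pi}|^2d\mu$ for relative Fisher information.

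### 1.2 Algorithm: gradient Langevin dynamics

The problem is
$$\min_{x\in\mathcal H_K}\ \mathcal L(x)=L(x)+\Omega(x).\tag{1}$$
We use the semi-implicit scheme of Muzellec et al. (2020), started from $Z_0\sim\mathcal N(0,\Sigma/\beta)$:
$$X_0=P_NZ_0,\qquad X_{n+1}=S_\eta P_N\Big(X_n-\eta\big(\nabla L(X_n)+\zeta_n\big)+\sqrt{2\eta/\beta}\,\varepsilon_n\Big).\tag{2}$$
Here $S_\eta=(\mathrm{Id}+\eta A)^{-1}$, and $\sqrt\eta\,\varepsilon_n=W_{(n+1)\eta}-W_{n\eta}$ for a cylindrical Brownian motion $W$. The gradient error $\zeta_n$ is zero for GLD.

The noise makes $\Omega(X_n)$ large. We therefore output the result of one further step without injected noise:
$$\hat X_n=S_{1/M}P_N\Big(X_n-\tfrac1M\big(\nabla L(X_n)+\hat\zeta_n\big)\Big),\tag{3}$$
where $M$ is the smoothness constant defined below.

### 1.3 Assumptions

Fix integers $D,J\ge1$ and a constant $\kappa\ge1$. Let
$$\mathbb L=(\mathbb Z/J\mathbb Z)^D,\qquad d=J^D,$$
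and let $|i-j|_\infty$ be the sup-distance on $\mathbb L$. The number $d$ counts the regions that the kernel can resolve. We want bounds that are uniform in $d$.

**Assumption 1 (Eigenvalue decay).** For some $p>1$, $c_k\le\kappa(d/k)^p$ for all $k$.

**Assumption 2 (Locality).** There are a partition $(Q_i)_{i\in\mathbb L}$ of $\mathcal Z$ with $\rho(Q_i)\le\kappa/d$, a Hilbert space $\mathcal W=\bigoplus_{j\in\mathbb L}\mathcal W_j$ with projections $\Pi_j$, and an operator $G:\mathcal W\to\mathcal H$ such that
$$\Sigma=GG^*,\qquad \|\mathbf 1_{Q_i}G\Pi_j\|_{\mathrm{HS}}\le\kappa_{i-j},\qquad \sum_{i\in\mathbb L}(1+|i|_\infty)\kappa_i\le\kappa.$$

Schur's test and summation over the blocks give
$$\|\Sigma\|_{\mathrm{op}}\le\kappa^2,\qquad \operatorname{Tr}\Sigma\le\kappa^2d.\tag{4}$$

**Assumption 3 (Objective).** $L$ is differentiable. For each $x\in\mathcal H$ there is a measurable function $H_x:\mathbb R^q\times\mathcal Z\to\mathbb R$, differentiable in its first argument, such that $\nabla L(x)(z)=\partial_uH_x(x(z),z)$ and
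$$|\partial_uH_x(u,z)|\le B,\qquad |\partial_uH_x(u,z)-\partial_uH_{x'}(u',z)|\le M_0|u-u'|+\Gamma\|x-x'\|_1.$$
Here $B,M_0\ge1$ and $\Gamma\ge0$. We set $M=M_0+\Gamma$.

We call $H_x$ the Hamiltonian at $x$, and define
$$L_x(g)=L(x)+\int\big[H_x(g(z),z)-H_x(x(z),z)\big]\rho(dz),\qquad \mathcal L_x=L_x+\Omega,\qquad \mathcal L^\flat(x)=\inf_{\mathcal H_K}\mathcal L_x.$$
The function $L_x$ is in general non-convex. It linearizes $L$ in the law of $(x(z),z)$, rather than in $x$. We say that $L$ is *convex after relaxation* if
$$L_x(g)\le L(g)\quad\text{for all }x,g.\tag{5}$$

**Assumption 4 (Gradient noise).** There is a filtration $(\mathcal F_t)$ for which $W$ is a Brownian motion, $Z_0$ is $\mathcal F_0$-measurable and $\zeta_n$ is $\mathcal F_{(n+1)\eta}$-measurable. Given $\mathcal F_{n\eta}$, each coefficient $\langle\zeta_n,f_k\rangle$ is centered with variance at most $\sigma^2$. Each coefficient of $\hat\zeta_n$ has second moment at most $\hat\sigma^2$.

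Only the coefficients of the gradient errors are used, so point evaluations are allowed.

### 1.4 Motivation of problem settings

**Kernels.** Let $\mathcal Z=\mathbb T^D$, and consider a stationary kernel with length scale $1/J$:
$$K(z,z')/\lambda=\sum_{l\in\mathbb Z^D}\omega(l/J)^2e^{2\pi\mathrm i\,l\cdot(z-z')}\,\mathrm{Id}_q.\tag{6}$$

**Proposition 5.** Let $\omega$ be even and positive, with $\omega\in H^r(\mathbb R^D)$ for some $r>D/2+1$ and $\omega(\xi)\le c(1+|\xi|)^{-s}$ for some $s>D/2$. Suppose that $\rho$ gives mass at most $\varrho/d$ to each grid cube of side $1/J$. Then Assumptions 1 and 2 hold with $p=2s/D$, and with $\kappa$ depending only on $D,q,r,s,c,\varrho$ and $\|\omega\|_{H^r}$.

The proof is in Appendix B. The measure $\rho$ may be an empirical measure. For Lebesgue measure, $d$ is comparable to the effective dimension.

Gaussian and Matérn kernels qualify. So does the Sobolev symbol $\omega(\xi)=(1+|\xi|^{2s})^{-1/2}$ for every real $s>D/2$, because it lies in $H^r$ for $r<2s+D/2$. The case $D=s=1$ has the $k^{-2}$ decay studied by Muzellec et al. (2020).

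**Non-convex risks.** Let $L(x)=\mathbb E\,\ell(x(Z),Y)$ with $Z\sim\rho$, where $\partial_u\ell$ is bounded and Lipschitz in $u$. The sigmoid, Savage, Tukey and Student-$t$ losses are examples. Take $H_x(u,z)=\mathbb E[\ell(u,Y)\mid Z=z]$. Then $\Gamma=0$ and $L_x=L$, so (5) holds for *every* such loss. A minibatch of $n_b$ independent samples has $\sigma^2=B^2/n_b$.

**Two-layer networks.** Following Suzuki (2020), let $x(z)$ be the parameter of the neuron indexed by $z$. The prediction at input $a$ is $F_x(a)=\int\phi(x(z),a)\rho(dz)$, and $L(x)=\mathbb E\,\ell(F_x(a),Y)$. If $\ell'$ and $\partial_u\phi$ are bounded and Lipschitz, Assumption 3 holds with $H_x(u,z)=\mathbb E[\ell'(F_x(a),Y)\phi(u,a)]$. If $\ell$ is convex, its tangent inequality gives (5).

**Deep residual networks and control.** Let $z\in[0,1]$ be depth, let $\dot y_x=F(y_x,x(z))$ with fixed $y_x(0)$, and let $L(x)=\Phi(y_x(1))$. Suppose that $F$ and $\Phi$ have bounded first and second derivatives. Take the usual Hamiltonian $H_x(u,z)=\langle\mathsf p_x(z),F(y_x(z),u)\rangle$, where $\mathsf p_x$ is the costate. By Gronwall's lemma, $\mathsf p_x$ is bounded and $x\mapsto(y_x,\mathsf p_x)$ is Lipschitz from $L^1$ to $L^\infty$. Hence Assumption 3 holds. The identity $\mathcal L(x)=\mathcal L^\flat(x)$ is Pontryagin's condition with running cost $\Omega$.

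## 2 Main Result

Throughout, $C$ and $C_\star$ denote positive quantities bounded by $(2\kappa BM)^{c}$, where $c$ depends only on $D$ and $p$. The value of $C$ may change between lines. For $\epsilon\in(0,1]$ put
$$\theta=\frac{\epsilon}{\log(e/\epsilon)},\qquad \Xi=\exp\big(C_\star\epsilon^{-D}\log(e/\epsilon)\big),$$
and choose the parameters so that
$$\beta=\frac d\theta,\qquad \Xi d\le N\le\infty,\qquad \eta\le\frac1{\Xi(1+\sigma^2d)},\qquad n\eta\ge\Xi,\qquad \hat\sigma^2\le\frac\epsilon d.\tag{7}$$

**Theorem 6 (Main Result, global convergence).** There is $C_\star$ with the following property. Let Assumptions 1–4 and (5) hold, and let $d\ge\Gamma\epsilon^{-D-1}$. Then, for all parameters satisfying (7),
$$\mathbb E\,\mathcal L(\hat X_n)-\min\mathcal L\le C_\star\epsilon.$$

For non-convex risks the condition on $d$ is void. GLD then needs $\lceil\Xi^2\rceil$ iterations, independently of $d$. SGLD with batch size one needs $O(B^2\Xi^2d)$ samples, including those used in (3). For networks, the condition on $d$ asks for polynomial overparameterization.

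The theorem also covers a *fixed* kernel with arbitrarily small $\lambda\le1$. Take Lebesgue measure, $\Gamma=0$ and $\|x\|^2_{\mathcal H_K}=\sum_l(1+|l|^{2s})|\hat x(l)|^2$. Given $\delta\le1\le r$, set $\lambda_0=\max(\lambda,\delta/r^2)$ and run the algorithm with the penalty $\frac12\sum_l(\lambda_0+\lambda|l|^{2s})|\hat x(l)|^2$. This exceeds $\Omega(x)$ by at most $\delta\|x\|^2/(2r^2)$. Proposition 5 applies with $J=\lceil(\lambda_0/\lambda)^{1/2s}\rceil$ and, by scaling, with $\kappa=O(r^2/\delta)$. Hence
$$\mathbb E\,\mathcal L(\hat X_n)\le\min_{\|g\|\le r}\mathcal L(g)+\delta$$
after $\exp(\mathrm{poly}(r/\delta))$ iterations, uniformly in $\lambda$. Only the $L^2$ norm of the comparator enters.

Without (5), the dynamics still solves the non-convex Hamiltonian problem globally.

**Theorem 7 (Main Result, Pontryagin's condition).** Under the hypotheses of Theorem 6 other than (5),
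$$\frac1n\sum_{k<n}\mathbb E\big[\mathcal L_{X_k}(\hat X_k)-\mathcal L^\flat(X_k)\big]\le C_\star\epsilon,\qquad \frac1n\sum_{k<n}\mathbb E\big[\mathcal L(\hat X_k)-\mathcal L^\flat(\hat X_k)\big]\le C_\star\sqrt\epsilon.$$

All the bracketed terms are nonnegative.

The lower bounds concern the diffusion that (2) discretizes:
$$dX(t)=-\big(AX(t)+P_N\nabla L(X(t))\big)dt+\sqrt{2/\beta}\,P_N\,dW_t,\qquad X(0)=P_NZ_0.$$
Let $\hat X(t)$ be given by (3) with exact gradient, and let $\mathrm{Err}(t)=\mathbb E\,\mathcal L(\hat X(t))-\min\mathcal L$. We use Lebesgue measure and $L(x)=\int\ell(x(z))\,dz$. Appendix H defines losses $\ell_\delta$, $0<\delta\le1$, with common constants $B$ and $M$.

**Theorem 8 (Lower bounds).**

(a) Fix $D$ and $s>D/2$, and use the Sobolev symbol in (6). There is $c>0$ such that, for all small $\epsilon$, some $J$ has the following property. For every $\beta>0$ and every finite $N\ge d$, one of the losses $0$ and $\ell_\epsilon$ satisfies
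$$\mathrm{Err}(t)\ge c\epsilon\quad\text{for all }t\le\exp\big(c\,\epsilon^{-D}/\log^{D-1}(e/\epsilon)\big).$$

(b) Let $D=s=1$. There is $c>0$ such that, for every $d$, some stationary kernel has exactly the eigenvalues of the Sobolev kernel (6) and the following property. For every $\beta>0$ and every finite $N\ge d$, one of the losses $0$ and $\ell_{1/64}$ satisfies
$$\mathrm{Err}(t)\ge c\quad\text{for all }t\le e^{cd}.$$

Theorems 6 and 7 are proved in Appendix C, and Theorem 8 in Appendix H.

**Proof scheme.** Earlier analyses compare the iterates with an invariant law. This cannot be expected to work here, since for $D\ge2$ even nearest-neighbor models can have mixing times exponential in $J^{D-1}$ (Martinelli, 1999). We follow the free energy instead.

Fix a finite $N'$, and set $P=P_{N'}$ and $V=P\mathcal H$. The index $N'$ serves only the analysis and enters no bound. On $V$, let $\nu=\mathcal N(0,P\Sigma/\beta)$ and $\pi\propto e^{-\beta L}\nu$, and define
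$$\mathsf F(\mu)=\mathbb E_\mu L+\beta^{-1}\mathrm{KL}(\mu\|\nu),\qquad \mathsf I(\mu)=\beta^{-2}I(\mu\|\pi).$$
Let $\mu^t$ be the law of the auxiliary process
$$d\tilde X_t=-\big(A\tilde X_t+P\nabla L(X_{\lfloor t/\eta\rfloor})\big)dt+\sqrt{2/\beta}\,P\,dW_t,\qquad \tilde X_0=PZ_0.\tag{8}$$
Then
$$\mathbb E\,\mathcal L(\hat X_n)-\min\mathcal L=\big[\mathbb E\,\mathcal L(\hat X_n)-\mathsf F(\mu^{n\eta})\big]+\big[\mathsf F(\mu^{n\eta})-\min\mathcal L\big].$$
Section 3 treats the first term. Section 4 bounds the second term by $\mathsf I$, with constants free of $d$. Section 5 shows that $\tilde X$ tracks the algorithm and that $\mathsf I$ governs the decrease of $\mathsf F$.

## 3 Bounding the First Term: From Free Energy to Objective Value

Let $x^{\mathrm{lo}}$ be the projection of $x$ on the eigenfunctions with $c_k>1/(10M)$. The next result says that a sample of low free energy lies near a function of low objective value. It does not use locality.

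**Proposition 9.** Suppose that Assumption 3 holds, $\operatorname{Tr}\Sigma\le\kappa^2d$ and $\theta=d/\beta\le1$. There is a continuous map $g:V\to V$ with $g(x)^{\mathrm{lo}}=x^{\mathrm{lo}}$ such that, whenever $\mathrm{KL}(\mu\|\nu)<\infty$,
$$\mathbb E_\mu\big[\mathcal L(g(x))+2M\|g(x)-x\|^2\big]\le\mathsf F(\mu)+5M\theta\big(\kappa^2\log(e/\theta)+\mathbb E_\mu\|x^{\mathrm{lo}}\|^2\big).$$

The proof is in Appendix D. The algorithm never computes $g$, because step (3) does at least as well up to its gradient and truncation errors.

## 4 Second Term: Local Equilibrium and Global Optimality

We first pass to coordinates in which the Gaussian measure is a product over $\mathbb L$. Put $\bar G=PG$, $E_j=\Pi_j\bar G^*V$ and $E=\bigoplus_jE_j$. These spaces are finite dimensional. For $w\in E$ let
$$x(w)=d^{-1/2}\bar Gw,\qquad U(w)=d\,L(x(w)).$$
Let $\gamma=\mathcal N(0,\theta\,\mathrm{Id}_E)$ and $\bar\pi\propto e^{-U/\theta}\gamma$, where $\theta=d/\beta$. The range of $\bar G^*$ lies in $E$, so $x(\cdot)$ maps $\gamma$ to $\nu$ and $\bar\pi$ to $\pi$.

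A *window* of side $R\le J$ is a translate $\Lambda\subset\mathbb L$ of $\{0,\dots,R-1\}^D$.

**Proposition 10 (Log-Sobolev inequality in a window).** Let Assumptions 2 and 3 hold, and let $N'$ be large enough. Suppose that $\theta\le1$, $\theta\log R\le1$ and $\Gamma R^{D+1}\le d$. Let $\pi_\Lambda$ be the law of $w_\Lambda$ under $\bar\pi$, given arbitrary values of the other coordinates. Then, for every $\mu$,
$$\mathrm{KL}(\mu\|\pi_\Lambda)\le\exp\big(CR^{D-1}/\theta\big)\,I(\mu\|\pi_\Lambda).$$

The proof is in Appendix E. The exponent is the surface of the window rather than its volume, which is what makes Theorem 6 sharp. Averaging over all windows gives the central inequality.

**Proposition 11.** Let Assumptions 2 and 3 hold, and let $N'$ be large enough. Suppose that $\theta=\epsilon/\log(e/\epsilon)$, $\beta=d/\theta$ and $d\ge\Gamma\epsilon^{-D-1}$. Then every probability measure $\mu$ on $V$ with $\mathsf I(\mu)<\infty$ satisfies
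$$\mathsf F(\mu)\le\mathbb E_\mu\mathcal L^\flat+C\epsilon+\Xi_0\,\mathsf I(\mu),\qquad \Xi_0=\exp\big(C\epsilon^{-D}\log(e/\epsilon)\big).$$

The proof is in Appendix F. Under (5) we have $\mathcal L^\flat\le\min\mathcal L$. The proposition is then a Polyak–Łojasiewicz inequality for the free energy, with defect $C\epsilon$.

## 5 Error Bound for the Galerkin Approximation and Stochastic Gradient

The process (8) uses gradients evaluated at the *algorithm's* iterates. Its difference from the algorithm therefore solves a stable linear equation, and errors do not accumulate. Put
$$\Delta^2=\sup_{t\ge0}\mathbb E\|\tilde X_t-X_{\lfloor t/\eta\rfloor}\|^2.$$

**Proposition 12.** Let Assumptions 1–4 hold, with $\beta\ge d$, $\eta\le1$ and $\max(c_{N+1},c_{N'+1})\le\vartheta$ for some $\vartheta\in(0,1]$. Then $\sup_t\mathbb E\|\tilde X_t\|^2\le C$ and
$$\Delta\le C\Big(\vartheta^{\frac{p-1}{2p}}+\frac{\sqrt\eta}{\vartheta^2}+\sqrt{\eta\sigma^2d}\Big).$$
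Moreover, $t\mapsto\mathsf F(\mu^t)$ is locally absolutely continuous, and for almost every $t$,
$$\frac{\mathrm d}{\mathrm dt}\mathsf F(\mu^t)\le-\frac12\mathsf I(\mu^t)+\frac12M^2\Delta^2.$$

The proof is in Appendix G.

## 6 Other Related Work

The closest earlier idea comes from statistical mechanics. Holley (1971) used the free energy per site to study translation-invariant spin dynamics at all temperatures. Proposition 11 is a quantitative statement in that spirit, for inhomogeneous function-valued models. Balasubramanian et al. (2022) bounded the Fisher information of Langevin iterates without mixing, using the interpolation method of Vempala and Wibisono (2019). Liu et al. (2024) turned such local stationarity into guarantees for Glauber dynamics on independent sets and spiked models.

Several devices in our proofs are classical. Averaging over shifted windows goes back to Hochbaum and Maass (1985) and Baker (1994). Surface-order bounds for discrete spins come from canonical paths (Jerrum and Sinclair, 1989; Martinelli, 1999). Theorem 8(a) reflects droplet nucleation (Schonmann, 1994), and its barrier estimate is of the type introduced by Modica and Mortola (1977).

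For mean-field particles with convex energy, Chen et al. (2022) and Wang (2024) obtain inequalities uniform in the number of particles by conditioning on all particles but one. The RKHS penalty couples neighboring values non-convexly in the relaxed sense, so we must condition on the complement of a whole window. Hu et al. (2019) and Jabir et al. (2019) relate mean-field Langevin systems to Pontryagin's principle, with a distribution of controls at each depth. Theorem 7 concerns a single control function.

Polynomial running times for Langevin methods are known for some inverse problems with a suitable initialization (Nickl and Wang, 2020), and for a class of block-separable objectives (Ozgul et al., 2026). Theorem 6 needs neither a warm start nor separability. Brooks and Di Gesù (2026) give sharp small-noise asymptotics for a fixed objective on a Hilbert space, whereas our question is uniformity in $d$.

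## Conclusion and Future Work

For local kernels, GLD minimizes non-convex risks in a number of iterations that does not depend on the effective dimension. For other kernels with the same spectrum, it can need exponential time.

The bound deteriorates quickly with the dimension $D$ of the domain, and Theorem 8(a) shows that this is unavoidable at constant temperature. The lower bounds are proved for the diffusion started from the Gaussian prior. They do not cover cooling schedules or large step sizes. It also remains open to close the logarithmic gap between Theorems 6 and 8(a).

## A Standard tools and elementary estimates

Let $\gamma=\mathcal N(0,\theta\,\mathrm{Id})$ in any finite dimension. The first three facts can be found in Bakry et al. (2014).

- **(T1)** If $\phi$ is $a$-Lipschitz, then $\log\mathbb E_\gamma e^{\phi-\mathbb E_\gamma\phi}\le\theta a^2/2$ and $\gamma(\phi>\mathbb E_\gamma\phi+at)\le e^{-t^2/2\theta}$ for $t\ge0$. Also $\mathrm{KL}(\mu\|\gamma)\le\frac\theta2I(\mu\|\gamma)$ and $W_2^2(\mu,\gamma)\le2\theta\,\mathrm{KL}(\mu\|\gamma)$.
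- **(T2)** (Donsker–Varadhan) $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\phi$.
- **(T3)** (Rothaus) $\operatorname{Ent}(\psi^2)\le\operatorname{Ent}((\psi-\mathbb E\psi)^2)+2\operatorname{Var}\psi$.
- **(T4)** (Brigati and Pedrotti, 2024, Theorem 1.4) If $u$ is $b$-Lipschitz, the probability measure proportional to $e^{-u/\theta}\gamma$ is the image of the standard Gaussian under a map with Lipschitz constant $\sqrt\theta\exp(b^2/2\theta+2b/\sqrt\theta)$. Its Poincaré constant is therefore at most the square of this number.

By Assumption 3, $L$ and $L_x$ are $M$-smooth on $\mathcal H$ and $B$-Lipschitz for $\|\cdot\|_1$. They have the same value and gradient at $x$. Along $x+t(g-x)$, their derivatives in $t$ differ by at most $\Gamma t\|g-x\|_1^2$. Hence
$$|L(g)-L_x(g)|\le\tfrac\Gamma2\|g-x\|_1^2.\tag{9}$$

If $\mathcal L_x(g)\le\mathcal L_x(0)$, then $\|g\|^2/(2\kappa^2)\le\Omega(g)\le B\|g\|$. So the infimum defining $\mathcal L^\flat$ may be restricted to
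$$\|g\|\le2B\kappa^2,\qquad \Omega(g)\le2B^2\kappa^2.\tag{10}$$

The difference $L_x-L_{x'}$ is $\Gamma\|x-x'\|$-Lipschitz, and (9) bounds its value at $x'$. With (10) this gives
$$\mathcal L^\flat(x)\le\mathcal L^\flat(x')+\Gamma\|x-x'\|\big(2B\kappa^2+\|x\|+2\|x-x'\|\big).\tag{11}$$

## B Proof of Proposition 5

In this proof, constants depend on the quantities listed in the statement. Let $Q_j$ be the grid cubes, let $\mathcal W_j=L^2(Q_j,dz;\mathbb R^q)$, and set
$$Gw(z)=\sum_l\omega(l/J)\hat w(l)e^{2\pi\mathrm i\,l\cdot z}.$$
The series converges absolutely, and $GG^*=\Sigma$.

The operator $G$ is convolution with $k_J(z)=d\sum_{a\in\mathbb Z^D}\check\omega(J(z+a))$, where $\check\omega$ is the inverse Fourier transform of $\omega$. Let $\alpha_i=\|\check\omega\|_{L^2(i+[-1,1]^D)}$. Since $2r-2>D$, Cauchy–Schwarz gives
$$\sum_{i\in\mathbb Z^D}(1+|i|_\infty)\alpha_i\le C\|\omega\|_{H^r}.$$
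For $z\in Q_i$ we have $\|k_J(z-\cdot)\|_{L^2(Q_j,dz)}\le\sqrt d\sum_a\alpha_{i-j+Ja}$. Squaring and integrating over $Q_i$ against $\rho$ proves Assumption 2 with $\kappa_i=\sqrt{q\varrho}\sum_a\alpha_{i+Ja}$.

For $u\ge1$, the frequencies $|l|_\infty\le uJ$ contribute to $G$ an operator of rank at most $q(3u)^Dd$. The remainder has squared Hilbert–Schmidt norm
$$q\sum_{|l|_\infty>uJ}\omega(l/J)^2\le Cd\,u^{D-2s}.$$
If $k\ge2q3^Dd$, choose $u$ with $q(3u)^Dd=k/2$. Then $\frac k2c_k\le\sum_{k'>k/2}c_{k'}\le Cd\,u^{D-2s}$, so $c_k\le C(d/k)^{2s/D}$. For smaller $k$, use (4). ∎

## C Proof of main result: Theorems 6 and 7

Apply Proposition 12 with $\vartheta=\Xi^{-1/8}$ and $N'$ large. This is allowed because $c_{N+1}\le\kappa/\Xi\le\vartheta$ when $C_\star$ is large. It gives $\Delta\le C\Xi^{-(p-1)/(16p)}$. We choose $C_\star$ so large that
$$\Delta+\Xi_0\Delta^2+\Xi_0/\Xi+c_{N+1}\le\epsilon.\tag{12}$$

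**The output step.** Define the quadratic model
$$\mathcal M_x(g)=L(x)+\langle\nabla L(x),g-x\rangle+\tfrac M2\|g-x\|^2+\Omega(g).$$
Since $L$ is $M$-smooth and $L_x$ is $M_0$-smooth,
$$\mathcal L(g)\le\mathcal M_x(g)\le\mathcal L(g)+M\|g-x\|^2,\qquad \mathcal L_x(g)+\tfrac\Gamma2\|g-x\|^2\le\mathcal M_x(g).\tag{13}$$
The model is diagonal in the basis $(f_i)$, and (3) gives
$$\mathcal M_{X_k}(\hat X_k)-\min\mathcal M_{X_k}=\frac12\sum_{i\le N}\frac{\langle\hat\zeta_k,f_i\rangle^2}{M+1/c_i}+\frac12\sum_{i>N}\frac{\langle\nabla L(X_k),f_i\rangle^2}{M+1/c_i}.$$
The expectation is at most $\frac12\hat\sigma^2\operatorname{Tr}\Sigma+\frac12B^2c_{N+1}\le C\epsilon$.

Let $t\in[k\eta,(k+1)\eta)$, and let $g=g(\tilde X_t)$ be as in Proposition 9. By (13),
$$\min\mathcal M_{X_k}\le\mathcal L(g)+2M\|g-\tilde X_t\|^2+2M\|\tilde X_t-X_k\|^2.$$
Since $\theta\log(e/\theta)\le2\epsilon$, Propositions 9 and 12 yield
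$$\mathbb E\,\mathcal M_{X_k}(\hat X_k)\le\mathsf F(\mu^t)+C\epsilon.\tag{14}$$

**The initial free energy.** We have $\mu^0=\nu$ and $\mathsf F(\nu)=\mathbb E_\nu L\le L(0)+B\kappa$. Also $\min\mathcal L\ge L(0)-B^2\kappa^2/2$. By (T2) and (T1), every $\mu$ satisfies
$$\mathsf F(\mu)\ge-\beta^{-1}\log\mathbb E_\nu e^{-\beta L}\ge\mathsf F(\nu)-B^2\kappa^2/2.$$

**Proof of Theorem 6.** Put $u(t)=\mathsf F(\mu^t)-\min\mathcal L-C\epsilon$, with $C$ from Proposition 11. By (5) and Propositions 11 and 12,
$$u'\le-\frac u{2\Xi_0}+\frac12M^2\Delta^2.$$
Therefore $u(n\eta)\le Ce^{-\Xi/2\Xi_0}+M^2\Xi_0\Delta^2\le C\epsilon$ by (12). Conclude with (13) and (14). ∎

**Proof of Theorem 7.** Integrating the last inequality of Proposition 12 gives
$$\frac1{n\eta}\int_0^{n\eta}\mathsf I(\mu^t)\,dt\le\frac{B^2\kappa^2}{\Xi}+M^2\Delta^2.$$
By (11), $\mathbb E\,\mathcal L^\flat(\tilde X_t)\le\mathbb E\,\mathcal L^\flat(X_{\lfloor t/\eta\rfloor})+C\Delta$. Averaging (14) and Proposition 11 over $t$, and using (12), we obtain
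$$\frac1n\sum_{k<n}\mathbb E\big[\mathcal M_{X_k}(\hat X_k)-\mathcal L^\flat(X_k)\big]\le C\epsilon.$$
By (13), this proves the first claim. It also shows that the averages of $\Gamma\,\mathbb E\|\hat X_k-X_k\|^2$ and of $\mathbb E[\mathcal L(\hat X_k)-\mathcal L^\flat(X_k)]$ are at most $C\epsilon$. The second claim follows from (11) with $x=X_k$ and $x'=\hat X_k$, Cauchy–Schwarz, and $\mathbb E\|X_k\|^2\le C$. ∎

## D Proof of Proposition 9

Write $x=u+v$ with $u=x^{\mathrm{lo}}$. The number $n_{\mathrm{lo}}$ of low modes is at most $10M\operatorname{Tr}\Sigma$. On the other modes $A\succeq10M$, so $v\mapsto\mathcal L(u+v)$ is strongly convex. Let $v_*=v_*(u)$ be its minimizer, which is continuous in $u$. Set $g=u+v_*$ and $r=v-v_*$.

Optimality gives $\langle\nabla L(g),r\rangle=-\langle Av_*,r\rangle$. By smoothness,
$$L(x)\ge L(g)-\langle Av_*,r\rangle-\tfrac M2\|r\|^2.$$
Since $\Omega(v)=\Omega(v_*)+\langle Av_*,r\rangle+\Omega(r)$, it follows that
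$$\mathcal L(g)+2M\|r\|^2\le L(x)+\theta\Omega(u)+\Psi(x),$$
where
$$\Psi=(1-\theta)\Omega(u)+\Omega(v)-\Omega(r)+\tfrac{5M}2\|r\|^2.$$

The density of $\nu$ is proportional to $e^{-\beta\Omega(u)-\beta\Omega(v)}$. Translating $v$ to $r$ at fixed $u$ gives
$$\mathbb E_\nu e^{\beta\Psi}=\theta^{-n_{\mathrm{lo}}/2}\prod_{k\le N':\,c_k\le1/(10M)}(1-5Mc_k)^{-1/2}\le\exp\big(5M\operatorname{Tr}\Sigma\,\log(e/\theta)\big).$$
Apply (T2) to $\beta\Psi$, and use $\Omega(u)\le5M\|u\|^2$ and $\operatorname{Tr}\Sigma/\beta\le\kappa^2\theta$. ∎

## E Proof of Proposition 10

### E.1 Preliminaries

We have $\|G-\bar G\|_{\mathrm{HS}}^2=\sum_{k>N'}c_k\to0$, and $\mathbb L$ is finite. So for large $N'$ the blocks of $\bar G$ satisfy Assumption 2 with constants $\bar\kappa_i$ such that $\sum_i(1+|i|_\infty)\bar\kappa_i\le2\kappa$.

For $v\in E_j$ and integers $r\ge0$, define seminorms and numbers
$$\mathsf s_{ij}(v)=d\,\|\mathbf 1_{Q_i}x(v)\|_1,\qquad \mathsf t_{j,r}(v)=\sum_{i:\,|i-j|_\infty\ge r}\mathsf s_{ij}(v),\qquad \tau_r=\sqrt\kappa\sum_{|i|_\infty\ge r}\bar\kappa_i.$$
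Cauchy–Schwarz gives $\mathsf s_{ij}(v)\le\sqrt\kappa\,\|\mathbf 1_{Q_i}\bar Gv\|$. Hence, for a standard Gaussian vector $\xi$ in $E_j$,
$$\mathsf t_{j,r}(v)\le\tau_r|v|,\qquad \mathbb E\,\mathsf t_{j,r}(\xi)^2\le\tau_r^2,\qquad \sum_{r\ge0}\tau_r\le2\kappa^{3/2}.\tag{15}$$
With $b=2B\kappa^{3/2}$, we also have
$$|U(w+v)-U(w)|\le B\,\mathsf t_{j,0}(v)\le b|v|\qquad(v\in E_j).\tag{16}$$

Given $w,w'\in E$ and $S\subset\mathbb L$, let $w^S$ equal $w'$ on $S$ and $w$ elsewhere. Put $h_S=x(w^S)-x(w)$ and $m=R^D$.

### E.2 One site

Every conditional law of one coordinate given all the others has the form $\pi_j\propto e^{-u/\theta}\gamma_j$, where $u(0)=0$ and the increments of $u$ obey (16). The following three statements hold for all conditionings.

(i) By (T4), $\pi_j$ has Poincaré constant at most $e^{C/\theta}$.

(ii) For a suitable constant $a\le C$, the set
$$\mathcal G_j=\{v:\ \mathsf t_{j,r}(v)\le a\tau_r\text{ for }0\le r\le R\}$$
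satisfies $\pi_j(\mathcal G_j^c)\le1/(6m)$.

To see this, note that $|\mathbb E_{\gamma_j}u|\le b$ by (15) and (16). Jensen's inequality and (T1) then give $|\log\mathbb E_{\gamma_j}e^{-su/\theta}|\le C/\theta$ for $s=1,2$. So $d\pi_j/d\gamma_j$ has $L^2(\gamma_j)$ norm at most $e^{C/\theta}$. By Cauchy–Schwarz, (15) and (T1),
$$\pi_j(\mathcal G_j^c)\le e^{C/\theta}\sqrt{R+1}\;e^{-(a-1)^2/4\theta}.$$
Since $R\le e^{1/\theta}$, a large constant $a$ suffices.

(iii) On $\mathcal G_j$ we have $|u|\le ab$, so $e^{-C/\theta}\le d\pi_j/d\gamma_j\le e^{C/\theta}$ there.

### E.3 The cost of an interface

Let $\mathcal G=\prod_{j\in\Lambda}\mathcal G_j$. Let $w$ and $w'$ agree outside $\Lambda$, with $w_\Lambda,w'_\Lambda\in\mathcal G$. Let $S$ be an initial segment of $\Lambda$ in lexicographic order, and let $S'=\Lambda\setminus S$. We claim that
$$|U(w)+U(w')-U(w^S)-U(w^{S'})|\le CR^{D-1}.\tag{17}$$

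Replace $L$ by $L_{x(w)}$ using (9). For a $B$-Lipschitz function $H$,
$$|H(u)+H(u+h+h')-H(u+h)-H(u+h')|\le2B\min(|h|,|h'|).$$
So the left side of (17) is at most
$$2Bd\int\min(|h_S|,|h_{S'}|)\,d\rho+\tfrac32\Gamma d\,\big(\|h_S\|_1+\|h_{S'}\|_1\big)^2.$$
Since $d(\|h_S\|_1+\|h_{S'}\|_1)\le2a\tau_0m$, the second term is at most $C\Gamma m^2/d\le CR^{D-1}$.

Each of $S$ and $S'$ is a disjoint union of at most $D$ rectangular boxes. For $j\in\Lambda$, let $r_j\in[1,R]$ be the sup-distance in $\mathbb Z^D$ from $j$ to the complement of its box. Every site of $\mathbb L$ outside that box is at distance at least $r_j$ from $j$. Each box has at most $2DR^{D-1}$ points with a given value of $r_j$.

Bound the minimum by $|h_{S'}|$ on the cells indexed by $S$, and by $|h_S|$ on all other cells. This gives
$$d\int\min(|h_S|,|h_{S'}|)\,d\rho\le\sum_{j\in\Lambda}\mathsf t_{j,r_j}(w_j'-w_j)\le8aD^2R^{D-1}\sum_r\tau_r,$$
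which proves (17).

### E.4 Poincaré inequality

Expectations are now under $\pi_\Lambda$. Let $\psi$ be centered, and let $\operatorname{Var}_j$ be the conditional variance in coordinate $j$. We split
$$\operatorname{Var}\psi=\frac12\iint(\psi(w)-\psi(w'))^2\,\pi_\Lambda(dw)\,\pi_\Lambda(dw')$$
according to whether $(w,w')\in\mathcal G^2$.

On $\mathcal G^2$, pass from $w$ to $w'$ one site at a time in lexicographic order. Cauchy–Schwarz costs a factor $m$. Consider the step from $w^S$ to $w^{S\cup\{j\}}$. The exchange $(w,w')\mapsto(w^S,w^{S'})$ preserves both $\gamma_\Lambda\otimes\gamma_\Lambda$ and $\mathcal G^2$. By (17), the integral of the squared increment is at most
$$e^{CR^{D-1}/\theta}\iint\mathbf 1_{\mathcal G_j}(w_j')\big(\psi(w)-\psi(w^{\{j\}})\big)^2\,\pi_\Lambda(dw)\,\pi_\Lambda(dw').$$
The law of $w_j'$ is a mixture of one-site conditional laws. By (iii), on $\mathcal G_j$ it is at most $e^{C/\theta}$ times the conditional law given the other coordinates of $w$. So the last display is at most $e^{CR^{D-1}/\theta}\,\mathbb E\operatorname{Var}_j\psi$.

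The complement of $\mathcal G^2$ contributes at most
$$\mathbb E[\mathbf 1_{\mathcal G^c}\psi^2]+\pi_\Lambda(\mathcal G^c)\operatorname{Var}\psi.$$
Split $\psi$ into its conditional mean in coordinate $j$ and the remainder. By (ii),
$$\mathbb E[\mathbf 1_{\mathcal G_j^c}\psi^2]\le2\,\mathbb E\operatorname{Var}_j\psi+\frac1{3m}\operatorname{Var}\psi.$$
Since $\pi_\Lambda(\mathcal G^c)\le1/6$, this contribution is at most $2\sum_j\mathbb E\operatorname{Var}_j\psi+\frac12\operatorname{Var}\psi$. Absorbing the last term and using (i), we get
$$\operatorname{Var}\psi\le e^{CR^{D-1}/\theta}\,\mathbb E|\nabla\psi|^2.\tag{18}$$

### E.5 Log-Sobolev inequality

By (16), $|\nabla_\Lambda U|^2\le b^2m$. Thus (T1) gives
$$\mathrm{KL}(\mu\|\gamma_\Lambda)\le\theta I(\mu\|\pi_\Lambda)+b^2m/\theta.\tag{19}$$
By (T2) and (T1),
$$\mathrm{KL}(\mu\|\pi_\Lambda)\le2\,\mathrm{KL}(\mu\|\gamma_\Lambda)+\log\big(\mathbb E_{\gamma_\Lambda}e^{U/\theta}\;\mathbb E_{\gamma_\Lambda}e^{-U/\theta}\big)\le2\theta I(\mu\|\pi_\Lambda)+3b^2m/\theta.$$
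Equivalently, for every $\psi$,
$$\operatorname{Ent}(\psi^2)\le8\theta\,\mathbb E|\nabla\psi|^2+3b^2m\theta^{-1}\,\mathbb E\psi^2.$$
Apply this to $\psi-\mathbb E\psi$, then use (T3) and (18). The factor $m/\theta$ is at most $e^{C/\theta}$. ∎

## F Proof of Proposition 11

Take $R=\min(J,\lfloor1/\epsilon\rfloor)$. Then Proposition 10 applies, and $\Gamma m/d\le\epsilon$. Sums over $\Lambda$ run over all $d$ translates, counted with multiplicity, so each site is covered $m$ times.

Lift $\mu$ to $\bar\mu(dw)=\frac{d\mu}{d\nu}(x(w))\,\gamma(dw)$. Then
$$\mathrm{KL}(\bar\mu\|\gamma)=\mathrm{KL}(\mu\|\nu),\qquad \theta^2I(\bar\mu\|\bar\pi)\le\kappa^2d\,\mathsf I(\mu).\tag{20}$$
For $v\in E_j$ write $[v]=\sum_{r\ge0}\mathsf t_{j,r}(v)$. The argument for (19), applied to all of $\mathbb L$, gives $\theta\,\mathrm{KL}(\bar\mu\|\gamma)\le Cd(1+\mathsf I(\mu))$. Couple $\bar\mu$ with $\gamma$ by the transport inequality in (T1), and use (15). This yields
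$$\mathbb E_{\bar\mu}\sum_j[w_j]^2\le Cd\,(1+\mathsf I(\mu)).\tag{21}$$

**Step 1: local replacements add up to a global one.** Let $w,w'\in E$, $x=x(w)$ and $x'=x(w')$. We claim that
$$\frac1m\sum_\Lambda\big(U(w^\Lambda)-U(w)\big)\le d\big(L_x(x')-L(x)\big)+C\epsilon\Big(d+\sum_j[w_j'-w_j]^2\Big).\tag{22}$$

Let $Q_\Lambda=\bigcup_{i\in\Lambda}Q_i$. By (9) and the Lipschitz bound on $H_x$, the quantity $(U(w^\Lambda)-U(w))/d$ is at most
$$\int_{Q_\Lambda}\big[H_x(x'(z),z)-H_x(x(z),z)\big]\rho(dz)+B\,\|h_\Lambda-\mathbf 1_{Q_\Lambda}(x'-x)\|_1+\frac\Gamma2\|h_\Lambda\|_1^2.$$
Apply $\frac dm\sum_\Lambda$ to each of the three terms.

- The first term gives exactly $d(L_x(x')-L(x))$.
- For the second, $d\|h_\Lambda-\mathbf 1_{Q_\Lambda}(x'-x)\|_1$ is at most the sum of $\mathsf s_{ij}(w_j'-w_j)$ over the pairs $(i,j)$ with exactly one member in $\Lambda$. If $R=J$, there are no such pairs. Otherwise a pair is separated by at most $2DR^{D-1}|i-j|_\infty\le4D\epsilon m|i-j|_\infty$ windows. The total is at most $4DB\epsilon\sum_j[w_j'-w_j]$.
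- For the third, $d^2\|h_\Lambda\|_1^2\le m\sum_{j\in\Lambda}[w_j'-w_j]^2$. The total is at most $\frac{\Gamma m}{2d}\sum_j[w_j'-w_j]^2$.

This proves (22).

**Step 2: entropy is controlled by windows.** Let $\mathcal K_\Lambda$ be the expected relative entropy, with respect to $\gamma_\Lambda$, of the conditional law of $w_\Lambda$ under $\bar\mu$ given the other coordinates. Fix an order on $\mathbb L$. The chain rule and convexity of relative entropy give
$$\mathcal K_\Lambda=\sum_{j\in\Lambda}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w_j\mid w_i:\ i\notin\Lambda\text{ or }i<j)\,\|\,\gamma_j\big)\ge\sum_{j\in\Lambda}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w_j\mid w_i:\ i<j)\,\|\,\gamma_j\big).$$
Summing over windows gives the Shearer-type inequality $\mathrm{KL}(\bar\mu\|\gamma)\le\frac1m\sum_\Lambda\mathcal K_\Lambda$.

Let $\Phi_\Lambda(w)=-\theta\log\int e^{-U/\theta}d\gamma_\Lambda$, with the coordinates outside $\Lambda$ held fixed. Then $\theta\log(d\pi_\Lambda/d\gamma_\Lambda)=\Phi_\Lambda-U$. Proposition 10 therefore gives
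$$\theta\mathcal K_\Lambda\le\mathbb E_{\bar\mu}[\Phi_\Lambda-U]+\theta e^{CR^{D-1}/\theta}\,\mathbb E_{\bar\mu}\Big|\nabla_\Lambda\log\frac{d\bar\mu}{d\bar\pi}\Big|^2.$$
Sum over windows and use (20):
$$\beta^{-1}\mathrm{KL}(\mu\|\nu)\le\mathbb E_{\bar\mu}\Big[\frac1{md}\sum_\Lambda(\Phi_\Lambda-U)\Big]+e^{CR^{D-1}/\theta}\,\mathsf I(\mu).\tag{23}$$

**Step 3: comparison with an arbitrary function.** Fix $w$, and let $x=x(w)$. For $g$ satisfying (10), we have $\|g-Pg\|^2\le4B^2\kappa^2c_{N'+1}$. So if $N'$ is large, uniformly in $x$, there is $g\in V$ satisfying (10) with $\mathcal L_x(g)\le\mathcal L^\flat(x)+\epsilon$.

Put $y=\sqrt d\,\bar G^*Ag$. Then $x(y)=g$ and $|y|^2=2d\,\Omega(g)\le Cd$. Let $w'=y+\sqrt\theta\,\xi$, with $\xi$ standard Gaussian in $E$. By (T2),
$$\Phi_\Lambda(w)\le\mathbb E_\xi U(w^\Lambda)+\tfrac12|y_\Lambda|^2.$$
This inequality holds for each fixed $w$, so $y$ may depend on $w$.

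Smoothness of $L_x$ gives $\mathbb E_\xi L_x(x(w'))\le L_x(g)+M\kappa^2\theta/2$. By (15), $\mathbb E_\xi\sum_j[w_j']^2\le Cd$. Hence (22) yields
$$\frac1{md}\sum_\Lambda\big(\Phi_\Lambda(w)-U(w)\big)\le\mathcal L^\flat(x)-L(x)+C\epsilon\Big(1+\frac1d\sum_j[w_j]^2\Big).$$
Insert this in (23) and use (21). Finally, $R^{D-1}/\theta\le\epsilon^{-D}\log(e/\epsilon)$. ∎

## G Proof of Proposition 12

Write $[\![Y]\!]=(\mathbb E\|Y\|^2)^{1/2}$ and $v_t=\nabla L(X_{\lfloor t/\eta\rfloor})$, so that $\|v_t\|\le B$. We have $\tilde X_t=O_t+u_t$, where $O$ is a stationary Ornstein–Uhlenbeck process with law $\nu$ and
$$u_t=-\int_0^te^{-(t-s)A}Pv_s\,ds.$$
Thus $\|u_t\|\le B\kappa^2$ and $[\![\tilde X_t]\!]\le C$.

Similarly $X_n=O_n'+u_n'+r_n$, where $O'$ solves (2) without the gradient terms, and
$$u_n'=-\eta\sum_{l<n}S_\eta^{n-l}P_Nv_{l\eta},\qquad r_n=-\eta\sum_{l<n}S_\eta^{n-l}P_N\zeta_l.$$
The $k$-th coefficient of $O_n'$ has variance at most $c_k/\beta$. This follows by induction from $1+2\eta/c_k\le(1+\eta/c_k)^2$.

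**Gradient noise.** Orthogonality of martingale increments gives
$$[\![r_n]\!]^2\le\eta^2\sigma^2\sum_k\sum_{l\ge1}(1+\eta/c_k)^{-2l}\le\tfrac12\eta\sigma^2\kappa^2d.$$

**Modes with $c_k\le\vartheta$.** On these modes, $u_t$ and $u_n'$ have norm at most $B\vartheta$. The Gaussian parts have second moment at most
$$\beta^{-1}\sum_k\min\big(\vartheta,\kappa(d/k)^p\big)\le\frac p{p-1}\kappa^{1/p}\vartheta^{1-1/p}.$$

**Modes with $c_k>\vartheta$.** These modes are present in both processes, and there are at most $\kappa^2d/\vartheta$ of them. In this paragraph all vectors are projected on them. For $|t-s|\le\eta$,
$$[\![\tilde X_t-\tilde X_s]\!]\le\eta B(1+\kappa^2/\vartheta)+\sqrt{2\eta\kappa^2/\vartheta}\le C\sqrt\eta/\vartheta.$$
The difference $e_n=\tilde X_{n\eta}-(X_n-r_n)$ satisfies $e_0=0$ and
$$e_{n+1}=S_\eta\Big(e_n+A\int_{n\eta}^{(n+1)\eta}(\tilde X_{(n+1)\eta}-\tilde X_s)\,ds\Big).$$
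Here $\|A\|_{\mathrm{op}}\le1/\vartheta$ and $\eta\sum_{l\ge1}\|S_\eta\|_{\mathrm{op}}^l\le\kappa^2$. Hence $[\![e_n]\!]\le C\sqrt\eta/\vartheta^2$. Adding these estimates proves the bound on $\Delta$.

**Dissipation.** Let $\bar e_t(x)=P\nabla L(x)-\mathbb E[Pv_t\mid\tilde X_t=x]$. By Jensen's inequality, $\int|\bar e_t|^2d\mu^t\le M^2\Delta^2$. Itô's formula gives, in the sense of distributions on $V$,
$$\partial_t\mu^t=\operatorname{div}\Big(\mu^t\Big(\beta^{-1}\nabla\log\frac{d\mu^t}{d\pi}-\bar e_t\Big)\Big).$$
This is a finite-dimensional Fokker–Planck equation with Gaussian initial law and a drift that is linear plus bounded. Its Fisher information is therefore locally integrable in time (Bogachev et al., 2015, Section 7.4). The chain rule for relative entropy with a semiconvex potential then applies (Ambrosio et al., 2008, Chapter 10).

Since $\mathsf F$ equals $\beta^{-1}\mathrm{KL}(\cdot\|\pi)$ up to a constant,
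$$\frac{\mathrm d}{\mathrm dt}\mathsf F(\mu^t)=-\mathsf I(\mu^t)+\int\Big\langle\beta^{-1}\nabla\log\frac{d\mu^t}{d\pi},\bar e_t\Big\rangle d\mu^t\le-\frac12\mathsf I(\mu^t)+\frac12M^2\Delta^2.\qquad∎$$

## H Proof of Theorem 8

In this appendix, constants depend only on $D$, $s$ and the function $\chi$ fixed next. We take $N'=N$, and write $\theta=d/\beta$ and $\bar x=\int x\,dz$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. Define
$$\ell_\delta(u)=-2(u-1+\delta/2)\,\chi(u-1+\delta/2).$$
Let $M\ge1$ bound $|\ell_\delta''|$. The derivative $\ell_\delta'$ vanishes to the left of an interval of length $1/2$ and is constant to its right, so $|\ell_\delta'|\le M/2$. Also $\ell_\delta\le0$ and
$$\tfrac12u^2+\ell_\delta(u)\ge\min\big\{\tfrac12u^2,\ \tfrac12(u-2)^2-\delta\big\}\ge-\tfrac\delta2u-\tfrac{\delta^2}8.\tag{24}$$

For both kernels used below, the constant function is the first eigenfunction, $c_1=1$, and $\operatorname{Tr}\Sigma\le Cd$. In particular $\Omega(x)\ge\|x\|^2/2$. By (24), $\min\mathcal L=\mathcal L(2)=-\delta$, and every $x$ with $\bar x\le1$ has $\mathcal L(x)-\min\mathcal L\ge\delta/4$.

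If $\bar X(t)\le1/2$, then the mean of $\hat X(t)$ is at most $M/(M+1)\le1$. Consequently
$$\mathrm{Err}(t)\ge\tfrac\delta4\,\mathbb P\big(\bar X(t)\le\tfrac12\big).\tag{25}$$

### H.1 High temperature

For the zero loss, $X(t)\sim\nu$ at all times. At least $d$ eigenvalues satisfy $1/c_k\le1+D^s$. Since $N\ge d$,
$$\mathrm{Err}(t)=\frac1{2\beta}\sum_{k\le N}\Big(\frac M{M+1/c_k}\Big)^2\ge c\,\theta.\tag{26}$$

### H.2 Low temperature

Let $\mathcal S=\{x\in V:\ 1/4\le\bar x\le1/2\}$, and use the loss $\ell_\delta$.

**Lemma 13.** There is $c_0>0$ such that the following holds. Suppose that $\mathcal L\ge h$ on $\mathcal S$ for some $h\in(0,1]$, that $\theta\le1$, and that $\theta\log(e/\theta)\le c_0h$. Then $\mathrm{Err}(t)\ge\delta/8$ for all $t\le e^{\beta h/2}$.

*Proof.* Let $\tilde\pi=e^{-\beta L}\nu$, without normalization, and let $\mu$ be its normalized restriction to $\mathcal S$. Then $\mathsf F(\mu)=-\beta^{-1}\log\tilde\pi(\mathcal S)$.

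The map $g$ of Proposition 9 preserves the mean, so $\mathcal L(g(x))\ge h$ on $\mathcal S$. By (24), on $\mathcal S$ we also have
$$\|x^{\mathrm{lo}}\|^2\le\|g(x)\|^2\le C\big(1+\mathcal L(g(x))\big).$$
For small $c_0$, Proposition 9 therefore gives
$$\mathsf F(\mu)\ge(1-C\theta)h-C\theta\log(e/\theta)\ge h/2.$$
That is, $\tilde\pi(\mathcal S)\le e^{-\beta h/2}$.

Let $\phi(x)=\min\{1,(4\bar x-1)_+\}$, and let $(\mathsf P_t)$ be the semigroup of the diffusion. It is self-adjoint in $L^2(\tilde\pi)$. The spectral theorem and the inequality $(1-e^{-a})^2\le a$ give
$$\|\mathsf P_t\phi-\phi\|_{L^2(\tilde\pi)}^2\le\frac t\beta\int|\nabla\phi|^2d\tilde\pi\le\frac{16t}\beta e^{-\beta h/2}\le\frac{16}\beta.$$
Since $L\le0$, we have $\|d\nu/d\tilde\pi\|_{L^2(\tilde\pi)}^2=\mathbb E_\nu e^{\beta L}\le1$. Hence
$$\mathbb P\big(\bar X(t)>\tfrac12\big)\le\mathbb E_\nu\mathsf P_t\phi\le\nu\big(\bar x>\tfrac14\big)+\frac4{\sqrt\beta}\le\frac{16}\beta+\frac4{\sqrt\beta}\le\frac12,$$
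because $\beta\ge1/\theta\ge1/c_0$. Now apply (25). ∎

### H.3 Proof of part (a)

We first show that $\mathcal L\ge c'/J-\delta$ on $\mathcal S$ for some $c'\in(0,1]$. Fix $x\in\mathcal S$, and let $y(z)$ be a nearest point of $\{0,2\}$ to $x(z)$. Define $a\ge0$ by
$$a^2=\|x-y\|^2+\sum_l|l/J|^{2s}|\hat x(l)|^2.$$
By (24), $\mathcal L(x)\ge a^2/2-\delta$. We may therefore assume that $a\le1/100$.

Let $\mathsf T$ be the Fourier multiplier $\psi(l/J)$, where $\psi$ is smooth, even, compactly supported, valued in $[0,1]$, and equal to $1$ on the unit ball. Put $v=\mathsf Ty$. Then $\|\nabla v\|_\infty\le CJ$ and
$$\|v-y\|\le\|\mathsf T(y-x)\|+\|\mathsf Tx-x\|+\|x-y\|\le3a.$$
So the set $\{1/2<v<3/2\}$ has measure at most $36a^2$. The function $\tilde v=\min\{2,(2v-1)_+\}$ therefore satisfies
$$\|\nabla\tilde v\|_1\le CJa^2,\qquad \|\tilde v-y\|\le6a.$$

Since $\bar y\in[1/5,1]$, the function $y$ is at $L^1$ distance at least $1/5$ from every constant. Hence $\tilde v$ is at $L^1$ distance at least $1/10$ from every constant. The $L^1$ Poincaré inequality on $\mathbb T^D$ now gives $Ja^2\ge c$, which proves the barrier bound.

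Take $\delta=\epsilon$, $J=\lfloor c''/(\epsilon\log(e/\epsilon))\rfloor$ and $h=c'/(2J)$. For small $c''$ and $\epsilon$, we have $\mathcal L\ge h$ on $\mathcal S$ and $\epsilon\log(e/\epsilon)\le c_0h$.

If $\theta>\epsilon$, use (26). Otherwise Lemma 13 applies, and
$$\frac{\beta h}2\ge\frac{c'J^{D-1}}{4\epsilon}\ge\frac{c\,\epsilon^{-D}}{\log^{D-1}(e/\epsilon)}.\qquad∎$$

### H.4 Proof of part (b)

In the Sobolev kernel, move each eigenvalue with $l\ne0$ from frequency $l$ to the odd frequency $2l-\operatorname{sign}l$. The new kernel is stationary and has the same eigenvalues. Every function in its RKHS satisfies
$$x(z)+x(z+1/2)=2\bar x.$$
For $x\in\mathcal S$ it follows that
$$\operatorname{dist}(x(z),\{0,2\})+\operatorname{dist}(x(z+1/2),\{0,2\})\ge\operatorname{dist}(2\bar x,\{0,2,4\})\ge\tfrac12.$$
Thus $\int\operatorname{dist}(x,\{0,2\})^2dz\ge1/16$. With $\delta=1/64$, (24) gives $\mathcal L\ge1/64$ on $\mathcal S$.

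If $\theta$ is below a small constant, Lemma 13 gives $\mathrm{Err}(t)\ge1/512$ up to time $e^{\beta/128}\ge e^{d/128}$. Otherwise (26) applies. ∎
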